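# Local linear multivariate regression with a smooth variable bandwidth matrix: faster rates and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye, Hyndman and Li (2006) attach a scalar bandwidth to each observation in $d$-variate local linear regression and obtain mean squared error of order $n^{-4/(d+4)}$. We study how far this rate improves when the scalar becomes a matrix. We assume a nonnegative, compactly supported kernel with the usual symmetries, a smooth positive design density, and nonrandom, polynomially small bandwidth matrices that vary smoothly, uniformly in $n$. Errors are conditional on the design, measured in its interior, and maximized over regression functions with $\beta$ bounded derivatives, $\beta$ even.

For $d\le2$ no improvement is possible. For $d\ge3$ and $\beta\ge4$, one explicit bandwidth, which does not involve the regression function, gives the faster rate $n^{-8/(d+10)}$ at every point. At a prescribed point, the best rate for $d\geq2$ is exactly $n^{-2\beta/(3\beta+d-2)}$. For integrated error, the exponent $8/(d+10)$ is optimal when $d\ge3$ and $\beta=4$, and for every $\beta\ge4$ when $d=3$ or $4$. For $d\ge5$ and $\beta\ge6$ our bounds on integrated error do not match.

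**Keywords:** bandwidth matrix; bias reduction; heteroscedasticity; local linear regression; lower bound; variable bandwidth.

## 1 Introduction

Our concern is how much accuracy a variable bandwidth can add to local linear regression. Ye, Hyndman and Li (2006), extending Fan and Gijbels (1992), give the observation at $X_i\in\mathbb R^d$ the bandwidth $h_n\alpha(X_i)$ and adapt $\alpha$ to the heteroscedasticity. This improves the constant in the mean squared error and leaves the rate at $n^{-4/(d+4)}$. That rate is optimal for twice differentiable regression functions (Stone, 1980). It is commonly regarded as the limit of a local linear fit with a nonnegative kernel, even for smoother functions.

Several earlier papers bear on the question. Ruppert and Wand (1994) allow a bandwidth matrix of bounded condition number and obtain the same rate. Ormoneit and Hastie (2000) estimate the shape of the kernel from the data, and Sain (2002) attaches matrices to observations in density estimation. Abramson (1982) and Hall (1990) reduce the order of the bias with scalar bandwidths built from the unknown curve. The matrices of Terrell and Scott (1992) cancel the leading bias of a density estimate where the unknown Hessian is indefinite. Those of Noh et al. (2017) use unknown gradients to reduce the bias of the Nadaraya–Watson estimator.

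Two ideas are closest to our construction. Choi and Hall (1998) remove the quadratic bias by evaluating a local line away from the centre of its window. Wu and Wu (2018), analysing locally linear embedding, find that affine weights on a sphere can annihilate the second-order term.

We keep the estimator of Ye, Hyndman and Li and let the bandwidth of each observation be a matrix. If the associated ellipsoids are thin and turn smoothly, the observations used at a point lie near a curved surface. On that surface one of the linear regressors acts as a quadratic one. This improves the rate when $d\ge3$, even for strictly convex regression functions and without a pilot estimate. We then prove lower bounds for all smooth bandwidth matrices, as defined below. We have not found these rates or bounds in earlier work.

## 2 Local linear regression with a variable bandwidth matrix

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
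$$Y=m(X)+u,\qquad \mathrm E(u\mid X)=0,\qquad \mathrm{Var}(u\mid X=x)=\sigma^2(x).$$
The law of $(X,u)$ stays fixed as $m$ varies. Let $\beta\ge2$ be an even integer. We assume throughout that:

- $X$ has bounded support and density $f$. On an open set $\Omega$, $f$ is positive with $\beta$ continuous derivatives, and $\sigma^2$ is positive and continuous.
- $K$ is a Lipschitz, compactly supported probability density, invariant under permutations and sign changes of the coordinates.

The spherical and product Epanechnikov kernels are examples. We write $Z$ for a random vector with density $K$, and $\mu_2=\mathrm EZ_1^2$.

A nonrandom sequence of matrix functions $H_n(t)=A_n(t)D_n$ is called a *smooth bandwidth* if:

- $D_n=\mathrm{diag}(h_1,\dots,h_d)$, where $n^{-\eta}\ge h_1\ge\dots\ge h_d>0$ for some $\eta>0$ and all large $n$;
- $A_n$, $A_n^{-1}$ and each of their partial derivatives, of any order, are bounded on compact sets uniformly in $n$.

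The estimator is
$$\hat m_n(x)=e_1^T(X_x^TW_xX_x)^{-1}X_x^TW_x\mathbf Y,\qquad W_x=\mathrm{diag}\big\{K\big(H_n(X_i)^{-1}(X_i-x)\big)\big\},\tag{1}$$
where $X_x$ has rows $(1,(X_i-x)^T)$ and $\mathbf Y=(Y_1,\dots,Y_n)^T$. The choice $A_n=\alpha I$, $D_n=h_nI$ gives the estimator of Ye, Hyndman and Li, here with $\alpha$ infinitely differentiable.

Let $\mathrm{MSE}(x,m)$ be the mean squared error given $X_1,\dots,X_n$, taken as infinite if (1) is undefined. Let $\mathcal M_\beta$ be the class of functions whose derivatives of orders $0,\dots,\beta$ are continuous and bounded by 1. For $x\in\Omega$ and a closed ball $G\subset\Omega$, put
$$R_n(x)=\sup_{m\in\mathcal M_\beta}\mathrm{MSE}(x,m),\qquad R_n(G)=\sup_{m\in\mathcal M_\beta}\int_G\mathrm{MSE}(x,m)\,dx.$$

Now let $d\ge2$ and write $t=(t',t_d)$ with $t'\in\mathbb R^{d-1}$. For a positive, infinitely differentiable function $\alpha$ and a constant $c_0>0$, take
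$$A(t)=\begin{pmatrix}I&0\\ t'^T&\alpha(t)\end{pmatrix},\qquad D_n=\mathrm{diag}(h,\dots,h,h^3),\qquad h=c_0n^{-1/(d+10)}.\tag{2}$$
If $z=H_n(t)^{-1}(t-x)$, then $t'-x'=hz'$ and
$$\zeta(t):=h^{-2}\{t_d-x_d-x'^T(t'-x')\}=|z'|^2+h\alpha(t)z_d.\tag{3}$$
The function $\zeta$ is affine in $t$, so it is among the regressors, yet it nearly equals $|z'|^2$ wherever the weight is positive. This holds for every $x$.

To describe the effect, let
$$\kappa_k=\mathrm E|Z'|^{2k},\qquad L_0(z')=\frac{\kappa_2-\kappa_1|z'|^2}{\kappa_2-\kappa_1^2},\qquad V(K)=\int K^2(z)L_0^2(z')\,dz.$$
Put $\pi(y')=(x'+y',\,x_d+x'^Ty'+|y'|^2)$, $\bar m=m\circ\pi$ and $\lambda=\Delta\bar m(0)/\{2(d-1)\}$. Let $r_4$ be the homogeneous quartic term in the Taylor expansion at 0 of
$$r(y')=\frac{(f\alpha)(\pi(y'))}{(f\alpha)(x)}\{\bar m(y')-\bar m(0)-\nabla\bar m(0)^Ty'-\lambda|y'|^2\},$$
and set
$$b(x)=\mathrm E[L_0(Z')r_4(Z')]+\frac{\kappa_1\mu_2}{\kappa_2-\kappa_1^2}\,\alpha^2(x)\{\lambda-\partial_dm(x)\}.$$
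All proofs are in the Appendix.

**Theorem 1** *Let $d\ge2$, $\beta=4$, $m\in\mathcal M_4$ and $x\in\Omega$, and use the bandwidth (2). Then*

1. $\mathrm E[\hat m_n(x)\mid X_1,\dots,X_n]-m(x)=h^4b(x)+o_p(h^4)$;
2. $\mathrm{Var}[\hat m_n(x)\mid X_1,\dots,X_n]=\dfrac{V(K)\sigma^2(x)}{nh^{d+2}\alpha(x)f(x)}\{1+o_p(1)\}$;
3. *if $\mathrm E(|u|^3\mid X)$ is bounded, then*
$$n^{4/(d+10)}\{\hat m_n(x)-m(x)\}\xrightarrow{d}N\Big(c_0^4b(x),\ \frac{V(K)\sigma^2(x)}{c_0^{d+2}\alpha(x)f(x)}\Big);$$
4. $\sup_{x\in G}R_n(x)=O_p(n^{-8/(d+10)})$ *for every closed ball $G\subset\Omega$.*

The exponent $8/(d+10)$ exceeds $4/(d+4)$ exactly when $d\ge3$. With $\alpha=1$ the bandwidth involves nothing unknown. The function $\alpha$ also remains available for heteroscedasticity. If $\sigma^2/f$ is infinitely differentiable, taking $\alpha=\sigma^2/f$ near $G$ makes the leading variance constant on $G$ and removes $f$ from the leading bias.

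## 3 Limits to the improvement of local linear regression

The usual statement that the bias has order $h^2$ must be replaced when the bandwidth is a variable matrix. Lemma 3 in the Appendix shows that the worst-case bias is at least of each of the orders
$$h_1^\beta,\qquad h_1h_d,\qquad h_1^2h_{d-1}^2.\tag{4}$$
The first two bounds hold at every point. The third holds, up to an arbitrarily small power of $n$, on a fixed fraction of any ball. For the bandwidth (2) and $\beta=4$, all three equal $h^4$.

### 3.1 Estimation at one point

**Theorem 2** *Let $x\in\Omega$. Put $\gamma=2\beta/(3\beta+d-2)$ if $d\ge2$, and $\gamma=4/5$ if $d=1$. Then*

1. *for every smooth bandwidth there is $c>0$ such that $\mathrm P\{R_n(x)\ge cn^{-\gamma}\}\to1$;*
2. *if $h_1/h_d$ is bounded, result 1 holds with $4/(d+4)$ in place of $\gamma$; and*
3. *some smooth bandwidth, depending on $x$, $f$, $K$ and $\beta$ but not on $m$, gives $R_n(x)=O_p(n^{-\gamma})$.*

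By result 2, the rate of Ye, Hyndman and Li cannot be improved with smooth scalar bandwidths, whatever the value of $\beta$. With matrices and $d\ge3$, the exponent increases to $2/3$ as $\beta\to\infty$. A local linear fit in any such dimension can therefore approach the bivariate rate, but cannot reach it.

### 3.2 Estimation on a region

For $\beta\ge6$ the bandwidth in Theorem 2 is tailored to one point. The next result shows that, when $d\ge3$, no smooth bandwidth has that accuracy throughout a region.

**Theorem 3** *Let $\beta\ge4$ and let $G\subset\Omega$ be a closed ball. Put*
$$\gamma^*=\frac4{d+4}\quad(d\le2),\qquad \gamma^*=\frac8{13}\quad(d=3),\qquad \gamma^*=\frac{4\beta}{7\beta+2d-8}\quad(d\ge4).$$

1. *For every smooth bandwidth and every $\delta>0$, $\mathrm P\{R_n(G)\ge n^{-\gamma^*-\delta}\}\to1$. If $d\le2$ or $\beta=4$, the factor $n^{-\delta}$ can be replaced by a positive constant.*
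2. *If $d\le4$ or $\beta=4$, then $R_n(G)=O_p(n^{-\gamma^*})$ is attained by a constant bandwidth when $d\le2$, and by (2) when $d\ge3$.*

In three and four dimensions, then, (2) has the optimal exponent for integrated error for every $\beta\ge4$. Table 1 lists some values.

**Table 1:** *Optimal exponents of mean squared error for smooth bandwidths. The interval gives lower and upper bounds.*

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| Scalar, one point, any $\beta$ | 4/5 | 2/3 | 4/7 | 1/2 | 4/9 |
| Matrix, one point or integrated, $\beta=4$ | 4/5 | 2/3 | 8/13 | 4/7 | 8/15 |
| Matrix, integrated, $\beta=6$ | 4/5 | 2/3 | 8/13 | 4/7 | [8/15, 6/11] |
| Matrix, one point, $\beta=6$ | 4/5 | 2/3 | 12/19 | 3/5 | 4/7 |

Theorems 2 and 3 also hold if each weight in (1) is divided by $|\det H_n(X_i)|$. In the lower bounds this only multiplies the function $j$ of the Appendix by a smooth positive factor. The upper bounds can be attained with $\det A_n=1$.

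## 4 An example with a quadratic regression function

Take a uniform design, $m(t)=|t'|^2$ and $\alpha=1$, and replace $h^3$ in (2) by a general thickness $\tau$. Consider the population fit, in which the sums in (1) are replaced by their expectations. After affine terms are removed, it regresses $h^2|Z'|^2$ on $1$, $Z'$ and $h^2|Z'|^2+\tau Z_d$.

This is a regression with measurement error in one regressor. Its intercept, which is the bias at every point whose window lies inside the support, equals
$$\frac{\kappa_1\mu_2h^2\tau^2}{(\kappa_2-\kappa_1^2)h^4+\mu_2\tau^2}.$$
For $\tau=h$ this is asymptotically the familiar $\kappa_1h^2$. For $\tau=h^3$ it has order $h^4$, while the variance rises from order $(nh^d)^{-1}$ to $(nh^{d+2})^{-1}$. Fourth-order bias thus costs two extra dimensions in the variance, and this exchange is favourable when $d\ge3$.

## 5 Summary

A smooth bandwidth matrix attached to the observations improves the worst-case rate of local linear regression exactly when $d\ge3$ and the even smoothness order $\beta$ is at least 4. Within this class of bandwidths we have found the optimal rate at a point for all $d$ and all even $\beta$. For integrated error and $\beta\geq 4$, we have found the optimal exponent when $d\le4$ or $\beta=4$. For $d\ge5$ and $\beta\ge6$ we have shown only that it lies between $8/(d+10)$ and $4\beta/(7\beta+2d-8)$.

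These results concern what a bandwidth can do for a linear fit. Local polynomials of higher degree attain the faster exponent $2\beta/(2\beta+d)$ when $\beta\ge4$. Our lower bounds do not cover rough or data-dependent bandwidths, and we make no claim about finite samples.

## Appendix: Proofs of Theorems 1–3

Fix a smooth bandwidth and a closed ball $G\subset\Omega$. For a statement about one point, choose $G$ to contain it. We take $n$ large and drop it from subscripts. Positive constants $c,C$ and all order symbols are uniform in $n$ and $x\in G$. Until the final proof we assume
$$n\det D\ge n^{1/(d+4)}.\tag{5}$$
All our constructions satisfy (5), and it implies $h_d\ge1/n$.

The map $t\mapsto y=A(t)^{-1}(t-x)$ has derivative $A(x)^{-1}$ at $x$. It therefore has a local inverse $T=T_x$ on a ball $|y|\le\rho_0$ of fixed radius, with image in a fixed compact subset of $\Omega$. Each derivative of $T$ is uniformly bounded, and $T(y)=x+A(x)y+O(|y|^2)$.

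Put $w(t)=K(H(t)^{-1}(t-x))$. Call the part of the support of $X$ on which $w>0$ the *window*. It lies within $Ch_1$ of $x$, so it is covered by $T$. Define
$$J=(f\circ T)\,|\det\nabla T|,\qquad j=J/J(0),\qquad N=nf(x)|\det H(x)|.$$
A change of variables gives
$$n\,\mathrm E[w(X)g(X)]=N\langle g\rangle,\qquad\text{where}\quad\langle g\rangle=\mathrm E[g(T(DZ))\,j(DZ)].$$

For an affine function $\ell$, put $\|\ell\|=\langle\ell^2\rangle^{1/2}$ and write
$$\ell(t)=\ell(x)+\nu^TA(x)^{-1}(t-x).\tag{6}$$
Then $\ell\circ T$ has gradient $\nu$ at 0, and its derivatives of each positive order are $O(|\nu|)$. Fix an integer $M\ge2$ with $\eta M\ge1$.

**Lemma 1** *Let $\ell$ be affine, and let $p$ be the Taylor polynomial of degree $M$ at 0 of $z\mapsto\ell(T(Dz))$. The coefficients of $p$ are $O(\|\ell\|)$, and $\ell(T(Dz))=p(z)+o(\|\ell\|)$ on bounded sets, uniformly in $\ell$.*

*Proof.* Let $|p|$ be the largest absolute coefficient. The coefficient of $z_k$ is $\nu_kh_k$, so $|p|\ge c|\nu|/n$. The Taylor remainder is $O(|\nu|h_1^{M+1})=o(|p|)$. Norms on polynomials of degree at most $M$ are equivalent, and $j(DZ)=1+O(h_1)$. Hence $c|p|\le\|\ell\|\le C|p|$. ∎

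Let $L$ be the affine function such that $\langle L\ell\rangle=\ell(x)$ for every affine $\ell$. Lemma 1 gives $\|L\|^2=L(x)\le C\|L\|$. So $\|L\|\le C$, and $L$ is bounded on the window. The population bias is
$$B_x(m)=\langle Lm\rangle-m(x).$$
It vanishes for affine $m$, so $B_x(m)=O(h_1^2)$ on $\mathcal M_\beta$. Since $\langle L\rangle=1$, the Cauchy–Schwarz inequality gives $c\le\langle wL^2\rangle\le C$.

**Lemma 2** *For any nonrandom sequence $m=m_n\in\mathcal M_\beta$, uniformly in $x\in G$,*
$$\mathrm E[\hat m(x)\mid X_1,\dots,X_n]-m(x)=B_x(m)+o_p(N^{-1/2}),\tag{7}$$
$$\mathrm{Var}[\hat m(x)\mid X_1,\dots,X_n]=N^{-1}\sigma^2(x)\{\langle wL^2\rangle+o_p(1)\},\tag{8}$$
$$R_n(x)=O_p\Big(\sup_{m\in\mathcal M_\beta}B_x(m)^2+h_1^{2\beta}+N^{-1}\Big).\tag{9}$$

*Proof.* Let $\Sigma$ be the Gram matrix of $1,t_1,\dots,t_d$ under $\langle\cdot\rangle$, and let $\xi(t)=\Sigma^{-1/2}(1,t^T)^T$. The entries of $\xi$ are orthonormal, so by Lemma 1 they are bounded at $x$ and on the window. We have $L=\xi(x)^T\xi$ and $\hat m(x)=\sum\hat w_iY_i$, where
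$$\hat w_i=N^{-1}w(X_i)\,\xi(x)^T\hat\Sigma^{-1}\xi(X_i),\qquad \hat\Sigma=N^{-1}\sum_iw(X_i)\xi(X_i)\xi(X_i)^T.$$

If $|g|\le C$ on the window, then $\sum w(X_i)g(X_i)$ has bounded terms and variance $O(N)$. By Bernstein's inequality and (5),
$$N^{-1}\sum_iw(X_i)g(X_i)=\langle g\rangle+O\big(\sqrt{\log n/N}\big),$$
outside an event whose probability is below any prescribed power of $n$. Apply this to $g=1$ and to the entries of $\xi\xi^T$, $w\sigma^2\xi\xi^T$ and $h_1^{-2}\tilde m\xi$, where $\tilde m$ is $m$ minus its tangent plane at $x$.

By Lemma 1 the least eigenvalue of $\Sigma$ is at least $cn^{-2}$. Since $K$ is Lipschitz, these averages and their means are Lipschitz in $x$ with constants polynomial in $n$. A union bound over a grid of polynomial size makes the approximations uniform on $G$.

Thus $\hat\Sigma=I+O_p(\sqrt{\log n/N})$, and (8) follows. The conditional bias is
$$\sum_i\hat w_i\tilde m(X_i)=B_x(m)+O_p\big(h_1^2\sqrt{\log n/N}\big),$$
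which gives (7). We also obtain $\max|\hat w_i|=O_p(1/N)$ and $\sum|\hat w_i|=O_p(1)$.

On the window, each $m\in\mathcal M_\beta$ equals a bounded linear combination of the monomials of degree less than $\beta$, plus $O(h_1^\beta)$. Applying (7) to these finitely many monomials, cut off outside the support of $X$ and rescaled, gives (9). ∎

For the lower bounds we use a family $\mathcal F_n$ of test functions. It consists of the monomials just mentioned and the functions
$$h_1^\beta\cos(\omega t_k/h_1),\qquad h_1^\beta\sin(\omega t_k/h_1),\qquad k=1,\dots,d,$$
where $\omega$ is a large constant. All are multiplied by a constant so as to lie in $\mathcal M_\beta$. The family has fixed size and does not depend on $x$. Put
$$\epsilon(x)=\max_{m\in\mathcal F_n}|B_x(m)|.$$

**Lemma 3** *For all $x\in G$,*
$$\epsilon(x)\ge ch_1^\beta,\tag{10}$$
$$\epsilon(x)\ge ch_1h_d.\tag{11}$$
*If $d\ge2$ and $\delta>0$, there are sets $G_n\subset G$, with volume bounded away from zero, on which*
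$$\epsilon(x)\ge n^{-\delta}h_1^2h_{d-1}^2.\tag{12}$$

In the three proofs below, $\Lambda=L\circ T$, and $\nu$ and $p$ are the vector and polynomial associated with $L$ by (6) and Lemma 1. In particular, $|\nu_k|h_k\le C$ for each $k$.

### Proof of (10)

Choose $k$ with $|A_{k1}(x)|\ge c$. By Lemma 1,
$$\big\langle L\,e^{i\omega(t_k-x_k)/h_1}\big\rangle=\mathrm E\big[p(Z)e^{iv^TZ}\big]+o(1),\qquad v=\omega h_1^{-1}DA(x)^Te_k.$$
Here $|v|\ge|v_1|\ge c\omega$, and $p$ has bounded degree and coefficients. By the Riemann–Lebesgue lemma, $\omega$ can be fixed so large that the right side has modulus at most $1/2$. Then $|B_x(e^{i\omega t_k/h_1})|\ge1/2$, which gives (10). ∎

### Proof of (11)

Let $\|g\|_\beta$ denote the $C^\beta$ norm on $|y|\le\rho_0$. Expand $m=(g/j)\circ T^{-1}$ about $x$ to degree $\beta-1$. The polynomial part has population bias $O(\epsilon(x)\|g\|_\beta)$. The remainder is $O(h_1^\beta\|g\|_\beta)$ on the window. By (10), therefore,
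$$\big|\mathrm E[\Lambda(DZ)g(DZ)]-g(0)\big|\le C\epsilon(x)\|g\|_\beta.\tag{13}$$

We also use the following fact about any function $\Gamma$:
$$|\Gamma(Z)|\le C\ \text{ and }\ \mathrm E\Gamma(Z)\ge\tfrac12\quad\Longrightarrow\quad\mathrm E[\Gamma(Z)^2Z_1^2]\ge c.\tag{14}$$
To see this, choose $a>0$ with $C\,\mathrm P(|Z_1|<a)\le1/4$. Then $\mathrm E|\Gamma(Z)Z_1|\ge a/4$.

Now $\mathrm E\Lambda(DZ)=1+o(1)$ and $\|\Lambda\|_\beta\le C(1+|\nu|)$. Taking $g(y)=\Lambda(y)y_1^2$ in (13) and using (14) gives
$$h_1^2\le C\epsilon(x)(1+|\nu|).\tag{15}$$
If $|\nu|\le1$, this proves (11).

Otherwise choose $k$ with $|\nu_k|$ largest. For $|y|\le Ch_1$ we have $\partial_k\Lambda(y)=\nu_k+O(|\nu|h_1)$. Pairing $Z$ with its reflection in the $k$th coordinate gives
$$\mathrm E[\Lambda(DZ)h_kZ_k]=\mu_2h_k^2\{\nu_k+O(|\nu|h_1)\}.$$
So (13) with $g(y)=y_k$ yields $|\nu|h_d^2\le C\epsilon(x)$. Combined with (15), this gives $h_1^2h_d^2\le C\epsilon(x)^2$. ∎

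### Proof of (12)

The aim is to replace $\Lambda$ in the last test function by a function of much smaller norm. Let $\theta(t)^T$ be the last row of $A(t)^{-1}$, and put
$$F_x(y')=\theta(x)^T\{T_x(y',0)-x\}.$$
This measures how far the central surface of the window bends away from its tangent plane.

*Step 1: curvature controls bending.* At $t=T_x(y',0)$ we have $\theta(t)^T(t-x)=0$, so $F_x(y')=-\{\theta(t)-\theta(x)\}^T(t-x)$. Hence the Hessian of $F_x$ at 0 is $S(x)$, where the symmetric matrix $S(t)$ is defined by
$$y'^TS(t)y'=-2v^T\nabla\theta(t)\,v,\qquad v=A(t)(y',0).$$
Each derivative of $S$ is uniformly bounded near $G$. Any unit vector $v$ is the sum of $(\theta(t)^Tv)A(t)e_d$ and a vector of the form $A(t)(y',0)$. Therefore
$$|v^T\nabla\theta(t)\,v|\le C\{\|S(t)\|+|\theta(t)^Tv|\}.$$

For $y'\ne0$, write $T_x(y',0)=x+s_1v$ with $|v|=1$ and $s_1>0$, and let $\psi(s)=\theta(x+sv)^Tv$. Then
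$$\psi(s_1)=0,\qquad F_x(y')=s_1\psi(0),\qquad |d\psi/ds|\le C\{\|S(x+sv)\|+|\psi|\}.$$
Put $\rho=n^{-\delta/(2M)}$. Gronwall's inequality gives, for a constant $C_0$,
$$\sup_{|y'|\le\rho}|F_x(y')|\le C\sup_{|t-x|\le C_0\rho}\|S(t)\|.\tag{16}$$

*Step 2: choice of $G_n$.* Fix $M'\ge M$ with $\rho^{M'}\le1/n$. Choose disjoint balls of radius $\rho$ in $G$ with total volume at least $c$. For each, consider the concentric ball of radius $(C_0+1)\rho$. On it, $S$ is within $C/n$ of its Taylor polynomial $S^*$ of degree $M'$.

By equivalence of norms, the suprema of $\|S^*\|$ and $\rho\|\nabla S^*\|$ on the larger ball are at most $C$ times the maximum of $\|S^*\|$ on the smaller. So $\|S^*\|$ is at least half that maximum on a fixed fraction of the smaller ball. Let $G_n$ be the union of these sets. By (16), for $x\in G_n$,
$$\sup_{|y'|\le\rho}|F_x(y')|\le C\bar S(x),\qquad\text{where }\bar S(x)=\|S(x)\|+1/n.$$
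The Taylor polynomial of $F_x$ of degree $M'$ satisfies the same bound. After rescaling to the unit ball, we conclude that the Taylor coefficients of $F_x$ of degree at most $M$ are $O(\rho^{-M}\bar S(x))$.

*Step 3: the test function.* Let $x\in G_n$. By (6),
$$\Lambda(y',0)=L(x)+\sum_{k<d}\nu_k\big[A(x)^{-1}\{T(y',0)-x\}\big]_k+\nu_dF_x(y').$$
The derivatives of the middle sum are $O(h_{d-1}^{-1})$. By Lemma 1, the second derivatives of the left side at 0 are $O(h_{d-1}^{-2})$. Hence $|\nu_d|\,\|S(x)\|\le Ch_{d-1}^{-2}$. Also $|\nu_d|\le Cn$, so
$$|\nu_d|\bar S(x)\le Ch_{d-1}^{-2}.$$
Let $q(y')$ be the Taylor polynomial of degree $M$ of $\Lambda(y',0)$. By Step 2, its coefficients are $O(n^{\delta/2}h_{d-1}^{-2})$.

At $y=Dz$ we have $q(y')=p(z',0)$. Since $\partial_d\Lambda=\nu_d+O(|\nu|h_1)$ for $|y|\le Ch_1$, and $|\nu|h_d\le C$,
$$\Lambda(DZ)=p(Z',0)+\nu_dh_dZ_d+o(1).$$
In particular, $\mathrm E\,p(Z',0)=1+o(1)$. Take $g(y)=q(y')y_1^2$ in (13). The term in $Z_d$ has mean zero, so (14) gives
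$$ch_1^2\le C\epsilon(x)\,n^{\delta/2}h_{d-1}^{-2}.$$
This proves (12). ∎

### Proof of Theorem 1

For the bandwidth (2),
$$T(y',0)=\pi(y'),\qquad j(y',0)=\frac{(f\alpha)(\pi(y'))}{(f\alpha)(x)},\qquad N=nh^{d+2}\alpha(x)f(x).$$
The functions $1$, $z'$ and $\zeta$ form a basis of the affine functions of $t$. By (3), their Gram matrix is within $O(h)$ of the nonsingular Gram matrix of $1$, $Z'$ and $|Z'|^2$. Hence
$$L=a_0+a_1^Tz'+a_2\zeta,$$
with coefficients within $O(h)$ of those of $L_0$. Result 2 now follows from (8).

We have $\mathrm E[L_0(Z')|Z'|^2]=0$, so the symmetries of $K$ give $\mathrm E[L_0(Z')Z'Z'^T]=0$. Expanding $j$ to first order in the equation $\langle Lz'\rangle=0$ therefore gives $\mu_2a_1=O(h^2)$.

Subtract from $m$ the affine function $\bar m(0)+\nabla\bar m(0)^T(t'-x')+\lambda h^2\zeta$. This leaves $B_x(m)$ unchanged. What remains, multiplied by $j(Dz)$, is
$$r(hz')+h^3z_d\,\chi(hz')+O(h^5),$$
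where
$$\chi(y')=j(y',0)\,\alpha(\pi(y'))\{\partial_dm(\pi(y'))-\lambda\}.$$
Also $\zeta=|z'|^2+h\alpha(\pi(hz'))z_d+O(h^4)$. Terms odd in $Z_d$ have mean zero, so
$$B_x(m)=\mathrm E\big[(a_0+a_1^TZ'+a_2|Z'|^2)\,r(hZ')\big]+h^4a_2\mu_2\alpha(x)\chi(0)+O(h^5).$$

The expansion of $r$ begins with a quadratic form of trace zero, which is orthogonal to $1$, $Z'$ and $|Z'|^2$. Its cubic term pairs only with $a_1$ and contributes $O(h^5)$. Thus $B_x(m)=h^4b(x)+o(h^4)$. Since $N^{-1/2}$ has order $h^4$, result 1 follows from (7).

The same calculation gives $B_x(m)=O(h^4)$ uniformly over $G$ and $\mathcal M_4$, so (9) gives result 4. Finally, $\sum|\hat w_i|^3=O_p(N^{-2})=o_p(N^{-3/2})$. Lyapunov's theorem, applied conditionally on the design, gives result 3. ∎

### Proof of the upper bounds in Theorems 2 and 3

If $d\le2$ or $\beta=2$, take $H=n^{-1/(d+4)}I$ and use (9) with $B_x(m)=O(h_1^2)$. The other cases of Theorem 3(2) follow from Theorem 1(4), because $\mathcal M_\beta\subset\mathcal M_4$.

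It remains to prove Theorem 2(3) for $d\ge3$ and $\beta\ge4$. Translate so that $x=0$, and take
$$h=n^{-1/(3\beta+d-2)},\qquad D=\mathrm{diag}(h,\dots,h,h^{\beta-1}).$$
Then $n\det D=h^{-2\beta}$. By (9), it suffices to find $A$ for which $B_0(m)=O(h^\beta)$ uniformly on $\mathcal M_\beta$.

*The construction.* Let $P_k$ be the polynomial in $z'$ of degree at most $k$ such that $\mathrm E[P_k(Z')q(Z')]=q(0)$ whenever $\deg q\le k$. By uniqueness, $P_k$ is an even function. So for even $k$ the identity extends to degree $k+1$.

Put $P=P_{\beta-2}$ and $Q=P_{\beta-2}-P_{\beta-4}$. Then $Q$ is orthogonal to polynomials of degree at most $\beta-3$, and $\mathrm E[PQ]=\mathrm EQ^2$. Moreover $\deg P=\beta-2$, since otherwise $q=P|z'|^2$ would give $\mathrm E[P^2|Z'|^2]=0$. In particular, $Q\ne0$.

For $|s|\le s_0$, with $s_0$ chosen below, define
$$W=P+sh^2Q,\qquad \Pi(t')=h^{\beta-2}\{W(t'/h)-W(0)\},\qquad a(t')=\int_0^1\nabla\Pi(\tau t')\,d\tau.$$
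Once $s_0h^2\le1$, the coefficients of the polynomial $\Pi$ are bounded independently of $n$ and $s_0$. Therefore
$$A(t)=\begin{pmatrix}I&0\\a(t')^T&1\end{pmatrix}$$
defines a smooth bandwidth. Since $a(t')^Tt'=\Pi(t')$, we have $T(y)=(y',\Pi(y')+y_d)$. At $t=T(Dz)$, the affine functions $\zeta=t_d/h^{\beta-2}$ and $\tilde L=W(0)+\zeta$ take the values
$$\zeta=W(z')-W(0)+hz_d,\qquad \tilde L=W(z')+hz_d.$$

*The function $\tilde L$ has small bias.* If $\|g\|_\beta\le C$, then
$$g(Dz)=g(hz',0)+h^{\beta-1}z_d\,\partial_dg(0)+O(h^\beta).$$
Taylor's theorem gives
$$\mathrm E[P(Z')g(hZ',0)]=g(0)+O(h^\beta),\qquad \mathrm E[Q(Z')g(hZ',0)]=O(h^{\beta-2}).$$
Terms odd in $Z_d$ have mean zero. Taking $g=(m\circ T)j$, we obtain
$$\langle\tilde Lm\rangle=m(0)+O(h^\beta),\tag{17}$$
uniformly over functions $m$ with bounded $C^\beta$ norm near 0.

*Choice of $s$.* The product $\tilde L\zeta$ is even in $z'$, and $j(Dz)$ equals 1 plus a term linear in $z'$ plus $O(h^2)$. Hence
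$$\langle\tilde L\zeta\rangle=\mathrm E[W\{W-W(0)\}]+O(h^2)=sh^2(1+sh^2)\,\mathrm EQ^2+O(h^2).$$
The constant in the remainder does not depend on $s_0$. For a large fixed $s_0$ and all large $n$, this continuous function of $s$ has opposite signs at $\pm s_0$. Choose $s=s_n$ to make it zero.

*Comparison with $L$.* The Gram matrix of the basis $1$, $t'/h$, $\zeta$ converges to that of $1$, $Z'$, $P(Z')-P(0)$, which is nonsingular. By (17) and the choice of $s$, the inner products of $L-\tilde L$ with these basis functions are $O(h^\beta)$, $O(h^{\beta-1})$ and 0. So $\|L-\tilde L\|=O(h^{\beta-1})$.

Let $\tilde m$ be $m$ minus its tangent plane at 0, so that $\tilde m=O(h^2)$ on the window. Then
$$B_0(m)=\langle\tilde L\tilde m\rangle+\langle(L-\tilde L)\tilde m\rangle=O(h^\beta)+O(h^{\beta+1}),$$
as required. ∎

### Proof of the lower bounds in Theorems 2 and 3

First consider those $n$ for which (5) holds. By (7) and (8), with probability tending to one,
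$$\sum_{m\in\mathcal F_n}\mathrm{MSE}(x,m)\ge c\Big\{\epsilon(x)^2+\frac1{n\det D}\Big\}\qquad\text{for all }x\in G.\tag{18}$$
If $\det D\le U\epsilon(x)^s$ for some $U,s>0$, the right side is at least $c(nU)^{-2/(2+s)}$.

By (10) and (11), the following bounds hold at every $x\in G$:

- If $h_1/h_d$ is bounded, which includes $d=1$, then $\det D\le C\epsilon(x)^{d/2}$.
- If $d\ge2$, then $\det D\le h_1^{d-2}(h_1h_d)\le C\epsilon(x)^{1+(d-2)/\beta}$.

These give the exponents in Theorem 2(1) and 2(2). Since $\mathcal F_n$ has fixed size, integrating (18) over $G$ gives Theorem 3(1), with a constant factor, when $d\le2$ or $\beta=4$. In those cases $\gamma^*=\gamma$.

For $x\in G_n$ we may also use (12):

- If $d=3$, then $h_2^4\le h_1^2h_2^2\le n^\delta\epsilon(x)$, so $\det D=h_2(h_1h_3)\le Cn^{\delta/4}\epsilon(x)^{5/4}$.
- If $d\ge4$, then $\det D\le h_1^{d-4}(h_1h_{d-1})(h_1h_d)\le Cn^{\delta/2}\epsilon(x)^{3/2+(d-4)/\beta}$.

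In both cases $2/(2+s)=\gamma^*$. Integrating (18) over $G_n$ gives the rest of Theorem 3(1).

Finally consider those $n$ for which (5) fails. Let $k(x)$ be the number of observations in the window. The window has volume at most $C\det D$, so $\mathrm Ek(x)\le Cn^{1/(d+4)}$. Whenever the estimator is defined, its weights sum to one, and hence $\mathrm{MSE}(x,m)\ge c/k(x)$. By the Cauchy–Schwarz inequality,
$$\int_G\mathrm{MSE}(x,m)\,dx\ge c\Big/\int_Gk(x)\,dx.$$
Markov's inequality now shows that $R_n(x)$ and $R_n(G)$ exceed $n^{-2/(d+4)}$ with probability tending to one. This is larger than each of the stated lower bounds, whose exponents are all at least $4/(d+4)$. ∎
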